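\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tv}{{\rm tv}}

\title{Uniqueness and non-uniqueness of the replica continuation for disordered Ising chains and strips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one dimension the replica method obtains the quenched free energy by continuing to $n=0$ the largest eigenvalue $\lambda(n)$ of the $n$-fold replicated transfer matrix. We show that this problem can be ill posed even for the nearest neighbour Ising chain with bounded disorder, where $\lambda$ is analytic on the whole real line. We construct a continuous family of compactly supported joint laws of bond and field for which $\lambda(n)$ is the same at every positive integer $n$, while the free energies are all different. Such families exist arbitrarily close, in total variation, to any compactly supported law. We then prove that for finitely valued disorder satisfying a gap condition the integer eigenvalues do determine $\lambda$ at all real $n$, among all models with independent, identically distributed, uniformly positive and bounded transfer matrices. This applies to Ising strips of any width with independent, finitely valued bonds and fields, provided the largest bond modulus occurs with ferromagnetic sign. It includes the binary random field model and the $\pm J$ spin glass.
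\end{abstract}

\section{Introduction}

The free energy of a disordered spin system is commonly computed from the integer moments of its partition function $Z_N$. One evaluates
\begin{equation}\label{eq:replica}
\lambda(n)=\lim_{N\to\infty}\big(\overline{Z_N^{\,n}}\big)^{1/N},\qquad n=1,2,\ldots,
\end{equation}
where the bar denotes the disorder average. One then continues the result to real $n$ and reads off the free energy $\bar f=-\lambda'(0)$, in units of the temperature. This presupposes that the numbers $\lambda(1),\lambda(2),\ldots$ determine $\bar f$.

Two ways in which they can fail to do so are well known. For unbounded disorder the moments may grow too fast for Carlson's theorem to apply \cite{vHP}, and the moments of an unbounded positive variable need not determine the mean of its logarithm \cite{Tanaka}. In mean-field systems such as the random energy model, the limit $N\to\infty$ can create a singularity at a real value of $n$ between $0$ and $1$ \cite{Derrida,OK}.

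Neither difficulty arises for a chain with bounded disorder. For finite $N$ the moments determine the law of $Z_N$, and the limit (\ref{eq:replica}) is analytic at every real $n$. Chains have therefore served as a testing ground for the method. Here $\lambda(n)$ is the largest eigenvalue of a $2^n\times2^n$ replicated transfer matrix. This matrix was reduced by means of the permutation group in \cite{WM,Weigt}. Nikoletopoulos and Coolen \cite{NC} converted its eigenvalue problem into one for integral operators in which $n$ is a real parameter, and the spectral analysis was taken further in \cite{LMR}. These operators give the correct continuation, but they are built from the disorder distribution itself. Direct extrapolation from the integers has been found to fail numerically at low temperature \cite{CLPY}. To our knowledge it has not been decided whether the integer eigenvalues contain the required information at all.

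In this paper we show that in general they do not. For the random bond, random field chain of \cite{WM,NC} we deform a bounded disorder distribution so that every $\lambda(n)$, $n=1,2,\ldots$, stays exactly constant while the free energy changes. Hence no rule which takes only the sequence (\ref{eq:replica}) as input can give the correct free energy of all such chains. The distributions concerned have infinitely many atoms, and the bond and field at a site are dependent. We also prove a positive result. If the disorder takes finitely many values, and its optimal periodic configurations are separated from the others by a gap, then the integer eigenvalues determine the continuation uniquely.

We first give precise statements. Section \ref{sec:counter} contains the construction, section \ref{sec:unique} the uniqueness proof, and section \ref{sec:strips} its application to strips.

\section{Definitions and results}

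We absorb the inverse temperature into the couplings. The disordered Ising chain is defined by
\begin{equation}\label{eq:chain}
H(\sigma)=-\sum_iJ_i\sigma_i\sigma_{i+1}-\sum_i\theta_i\sigma_i ,\qquad \sigma_i=\pm1,
\end{equation}
with periodic boundary conditions. The pairs $(J_i,\theta_i)$, which we call links, are drawn independently from a law $p$ of compact support. We identify a link with its transfer matrix $M(J,\theta)_{\sigma\sigma'}=e^{J\sigma\sigma'+\theta\sigma}$.

More generally, a \emph{bounded model} is a probability measure $\mu$ on $q\times q$ matrices, for some $q\ge2$, whose entries lie in a fixed compact subinterval of $(0,\infty)$. For independent $M_i$ with law $\mu$ we put $Z_N=\tr M_1\cdots M_N$ and
\[
\bar f=-\lim_{N\to\infty}N^{-1}\,\overline{\log Z_N},\qquad
\lambda(s)=\lim_{N\to\infty}\big(\overline{Z_N^{\,s}}\big)^{1/N}\quad(s\in\mathbb R).
\]
The function $\lambda$ is real analytic (see section \ref{sec:det}), and $\lambda'(0)=-\bar f$ by convexity. At a positive integer, $\lambda(n)$ is the largest eigenvalue of the replicated transfer matrix
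\begin{equation}\label{eq:Tn}
T_n=\int\! d\mu(M)\,M^{\otimes n}.
\end{equation}

\begin{theorem}\label{thm:no}
Let $p^\circ$ be any compactly supported law of $(J,\theta)$, and let $\varepsilon>0$. There exist $t_0>0$ and laws $p_t$, $0\le t\le t_0$, supported in a common compact set and with $\|p_t-p^\circ\|_\tv\le\varepsilon$, for which the chains (\ref{eq:chain}) satisfy
\[
\lambda_{p_t}(n)=\lambda_{p_0}(n)\quad\text{for all }n=1,2,\ldots,\qquad\qquad \bar f(p_t)=\bar f(p_0)+t .
\]
For any given non-integer $s>0$ the same holds, for another family, with $\log\lambda(s)$ in place of $\bar f$.
\end{theorem}

We write $\Lambda(W)$ for the spectral radius of a matrix $W$. A finitely supported bounded model \emph{has a gap} if there are $\Lambda_*,c>0$ such that, for every $k\ge1$, each product $W$ of $k$ matrices from its support satisfies
\begin{equation}\label{eq:gap}
\Lambda(W)=\Lambda_*^k\qquad\text{or}\qquad\Lambda(W)\le e^{-c}\Lambda_*^k ,
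\end{equation}
and the first alternative occurs for at least one product.

\begin{theorem}\label{thm:yes}
Let $\mu$ be a finitely supported bounded model with a gap, and let $\tilde\mu$ be any bounded model, of any matrix size. Suppose that $\tilde\lambda(n)=\lambda(n)$ on a set of positive integers with $\sum1/n=\infty$. Then $\tilde\lambda(s)=\lambda(s)$ for all real $s$. In particular the two free energies coincide.
\end{theorem}

\begin{corollary}\label{cor:strip}
Consider the nearest neighbour Ising model on $G\times\mathbb Z$, where $G$ is a finite connected graph, possibly a single vertex. Let all bonds and fields be independent, the bonds with one finitely supported law and the fields with another. Suppose that $J_{\max}=\max|J|$ is positive and is itself a possible value of $J$. Then the law of the layer transfer matrix has a gap, so that theorem \ref{thm:yes} applies to it.
\end{corollary}

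Below, $c$ and $C$ denote positive constants which may change from line to line.

\section{Construction of chains with identical replica eigenvalues}\label{sec:counter}

\subsection{A detour: the chain without fields}

If $\theta\equiv0$, all transfer matrices have the same eigenvectors and $\lambda(n)=\overline{(2\cosh J)^n}$. These are the moments of a bounded variable, so they determine $\bar f$ among chains without fields. A mixture of links with weights $\pi_j$ and eigenvalues $e^{-\gamma_j}$ gives the \emph{sum} $\sum_j\pi_je^{-n\gamma_j}$.

With fields, different links have different eigenvectors, and every change of link along the chain can cost a factor which is exponentially small in $n$. Then $\lambda(n)$ is very close to the \emph{largest term} of this sum. The integers split into blocks according to which term is largest, and polynomials in $\lambda(n)$ can tell the blocks apart. We shall use this to build small perturbations of the disorder which act on essentially one large integer $n$ at a time. These can then cancel the effect, on the integer eigenvalues, of a perturbation that moves $\bar f$.

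Two ingredients have precedents. Equilibrium states which move through a family of subsystems were used in \cite{KQ} to prescribe the pressure function of potentials that are merely continuous. The biorthogonal system of section \ref{sec:dual} plays the role of the coefficient estimates for incomplete M\"untz systems \cite{CE}.

\subsection{Eigenvectors and response functions}

Put $\be(h)=(e^h,e^{-h})$ and $\be=\be(0)$. The \emph{field} of a non-zero vector $\bx\ge0$ is $\frac12\log(x_+/x_-)\in[-\infty,\infty]$. With $A(J,h)=\operatorname{artanh}(\tanh J\tanh h)$, the matrices $M$ and $M^T$ act on fields by the contractions
\begin{equation}\label{eq:maps}
h\mapsto\theta+A(J,h),\qquad h\mapsto A(J,h+\theta).
\end{equation}
As in \cite{NC}, if $y=A(J,x)$ and $\theta=x-y$, then $M(J,\theta)$ has right and left Perron vectors $\be(x)$ and $\be(y)$, and
\begin{equation}\label{eq:pure}
\Lambda(M)^2=2\cosh2J+2\cosh2x .
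\end{equation}

It is convenient to allow in (\ref{eq:Tn}) any finite positive measure $\mu$ on a compact set of links. The symbol $\bar f$ then refers to the law $p=\mu/\mu(1)$, where we write $\mu(G)=\int G\,d\mu$. Iterating $T_n$ and its transpose on $\be^{\otimes n}$ shows that the right and left Perron vectors are mixtures,
\[
u_n=\int\!\Phi_n(dh)\,\be(h)^{\otimes n},\qquad v_n=\int\!\Psi_n(dh)\,\be(h)^{\otimes n},
\]
with positive measures $\Phi_n,\Psi_n$ of compact support. This is the replica symmetric form used in \cite{NC}. The homogeneous polynomials $U_n(\by)=\by^{\otimes n}\cdot u_n$ and $V_n(\bx)=v_n\cdot\bx^{\otimes n}$ have positive coefficients and satisfy
\begin{equation}\label{eq:eig}
\lambda(n)U_n(\by)=\int\! d\mu(M)\,U_n(M^T\by),\qquad
\lambda(n)V_n(\bx)=\int\! d\mu(M)\,V_n(M\bx).
\end{equation}

Let $\Phi,\Psi$ be the stationary laws of the random maps (\ref{eq:maps}) under $p$. They are unique, and hence depend continuously on $p$. Define the response functions
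\begin{equation}\label{eq:PQ}
P_0=1,\qquad P_n(M)\propto v_n\cdot M^{\otimes n}u_n,\qquad
Q(M)=\int\!\Psi(dh')\Phi(dh)\log[\be(h')\cdot M\be(h)] .
\end{equation}
The positive normalization of $P_n$ will be fixed later. Suppose that a path $\mu_t$ has constant mass, stays in a compact set of links, and is $C^1$ in total variation. Then
\begin{equation}\label{eq:response}
\frac{d}{dt}\lambda(n)=0\iff\dot\mu(P_n)=0,\qquad\qquad\frac{d}{dt}\bar f=-\frac{\dot\mu(Q)}{\mu(1)} .
\end{equation}
The first statement is perturbation theory for a simple eigenvalue. For the second, change the law from $p$ to $p'$ in $\overline{\log\be\cdot M_1\cdots M_N\be}$ one site at a time, from left to right. The lengths of the vectors arriving at the changed site drop out, because $p'-p$ has mass zero. As $N\to\infty$ we get $\bar f(p')-\bar f(p)=-(p'-p)(Q^{p',p})$, where $Q^{p',p}$ is formed with the $\Psi$ of $p'$ and the $\Phi$ of $p$. Letting $p'\to p$ gives (\ref{eq:response}).

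\subsection{A strong link and a cut}

Let $\cL$ be the union of the support of $p^\circ$ and the rectangle $[-2,2]\times[-4,4]$. We add two much stronger links. For a large $J_*>1$, put $y_*=A(J_*,1)\in(0,1)$ and $M_*=M(J_*,1-y_*)$. Let $\Lambda_*=\Lambda(M_*)$. For the rest of this section \emph{all transfer matrices are divided by $\Lambda_*$}. This does not affect the assertion of theorem \ref{thm:no}. The Perron vectors of $M_*$ are $\bx_*=\be(1)$ and $\by_*\propto\be(y_*)$, which we normalize by $\by_*\cdot\bx_*=1$. Thus $M_*^k\to\bx_*\by_*^T$.

The second link has no bond, and so cuts the chain:
\[
R=M(0,\theta_R)=\Lambda_*^{-1}\be(\theta_R)\,\be^T .
\]
For a vector $\bx$ with field $h$ define
\[
g(h)=\frac{\by_*\cdot R\bx}{\by_*\cdot\bx}=\frac{2\cosh(y_*+\theta_R)\cosh h}{\Lambda_*\cosh(y_*+h)} .
\]
This is strictly decreasing in $h$. At $\theta_R=0$ we have $g(0)=2/\Lambda_*<1$. We take $\theta_R$ slightly above the positive value at which $g(0)=1$, so that
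\[
1<g(0)<2,\qquad \vartheta=\max\{g(1),g(\theta_R),\tfrac12\}<1 .
\]
On non-negative vectors we use the norm
\[
\|\bx\|=\max\{\by_*\cdot\bx,\ \by_*\cdot R\bx\}=\max\{1,g(h)\}\,\by_*\cdot\bx ,
\]
which will be an extremal norm in the sense of Barabanov \cite{Barabanov}. It is comparable to $\be\cdot\bx$ with constants independent of $J_*$. We may therefore fix $J_*$ so large that $\|M\bx\|\le\frac12\|\bx\|$ for all $M\in\cL$.

Since $g(\theta_R)<1$, we have $\|R\bx\|=\by_*\cdot R\bx\le\|\bx\|$. Since $M_*$ moves fields towards $1$ without crossing it, we have $\|M_*\bx\|\le\|\bx\|$, with strict inequality when $h\le0$. Hence
\begin{equation}\label{eq:Rbest}
\|M\bx\|<\|\bx\|=\|R\bx\|\qquad\text{if }h\le0\text{ and }M\in\{M_*\}\cup\cL .
\end{equation}
The interval of fields between $1$ and $\theta_R$ is preserved by $M_*$ and contains the output of $R$. On this interval $R$ contracts the norm by at least the factor $\vartheta$. So if $W$ is a product of matrices from $\mathcal M=\{M_*,R\}\cup\cL$ with $k\ge1$ factors other than $M_*$, then
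\begin{equation}\label{eq:words}
\|W\bx\|\le\vartheta^{(k-1)/2}\|\bx\|,\qquad \by_*\cdot W\bx_*\le\vartheta .
\end{equation}
For the first bound, note that among these $k$ factors only an $R$ acting first, or next after a factor from $\cL$, can fail to contract. For the second, note that the first of them to act is applied to $\bx_*$.

The next lemma identifies the links which dominate the eigenvalue equations (\ref{eq:eig}) for large $n$.

\begin{lemma}\label{lem:local}
There are a compact neighbourhood $\cN$ of $M_*$, a conical neighbourhood $\mathcal Y$ of $\by_*$, and $c>0$ with the following property. Let $\eta>0$, and let $\mu$ be any measure on $\cN\cup\{R\}\cup\cL$ with $\mu(1)\le2$, $\mu(\cN)\ge\eta$ and $\mu(\{R\})\ge\eta$. Then for $n\ge n_0(\eta)$, uniformly in $\mu$,
\begin{align}
\lambda(n)V_n(\bx)&=[1+O(e^{-cn})]\,\mu(\{R\})\,V_n(R\bx)&&\text{if $\bx$ has field $\le0$},\label{eq:locV}\\
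\lambda(n)U_n(\by)&=[1+O(e^{-cn})]\int_{\cN}\!d\mu(M)\,U_n(M^T\by)&&\text{if }\by\in\mathcal Y.\label{eq:locU}
\end{align}
\end{lemma}

\begin{proof}
By (\ref{eq:eig}) it suffices to show, for such $\bx$ and $\by$, that
\begin{align*}
V_n(M\bx)&\le e^{-2cn}V_n(R\bx)&&(M\in\cN\cup\cL),\\
U_n(M^T\by)&\le e^{-2cn}U_n(M'^T\by)&&(M\in\{R\}\cup\cL,\ M'\in\cN).
\end{align*}
If no choice of $\cN,\mathcal Y,c$ achieved this, there would be a sequence of counterexamples along which $\cN$ shrinks to $M_*$, $\mathcal Y$ shrinks to the ray through $\by_*$, $c\to0$, $n\to\infty$ and $\eta^{1/n}\to1$.

Normalize by $V_n(\bx_*)=U_n(\by_*)=1$. The functions $V_n^{1/n}$ and $U_n^{1/n}$ are $L^n$ norms of positive linear forms. They are thus monotone, homogeneous and subadditive, and hence uniformly Lipschitz. Along a subsequence they converge to limits $\mathsf V,\mathsf U$, and $\lambda(n)^{1/n}\to\ell$. From (\ref{eq:eig}),
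\begin{equation}\label{eq:bara}
\max\{\mathsf V(M_*\bx),\mathsf V(R\bx)\}\le\ell\,\mathsf V(\bx)\le\max_{M\in\mathcal M}\mathsf V(M\bx),
\end{equation}
and the same holds for $\mathsf U$ with transposed matrices. The left inequality at $\bx_*$ gives $\ell\ge1$. Iterating the right inequality gives $\ell\le1$, because products from $\mathcal M$ are bounded.

The right inequality now yields, for each $\bx$ with $\mathsf V(\bx)>0$, an infinite sequence of matrices along which $\mathsf V$ does not decrease. By (\ref{eq:words}) the sequence is eventually equal to $M_*$. Hence $\mathsf V(\bx)\le\sup_W\by_*\cdot W\bx\le\|\bx\|$. Iterating the left inequality gives $\mathsf V(\bx)\ge\by_*\cdot\bx$ and $\mathsf V(\bx)\ge\by_*\cdot R\bx$. So $\mathsf V=\|\cdot\|$, and by (\ref{eq:Rbest}) the first required inequality holds far along the sequence.

In the same way $\mathsf U(\by)\le\sup_W\by\cdot W\bx_*$. By (\ref{eq:words}), $\mathsf U(M^T\by_*)\le\vartheta<1=\mathsf U(M_*^T\by_*)$ for $M\in\{R\}\cup\cL$. So the second required inequality also holds far along the sequence, which is a contradiction.
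\end{proof}

Our perturbations will mostly be made in the rectangle $\mathcal A=[-2,2]\times[-4,-2]\subset\cL$. Its links satisfy $\theta+|J|\le0$, so they map all non-negative vectors to vectors with field $\le0$. The vector
\[
M(J,\theta)^T\be=\Lambda_*^{-1}\big(2\cosh(\theta+J),\,2\cosh(\theta-J)\big)
\]
has field $A(J,\theta)$. Since $\tanh1<\tanh2\tanh3$, there is a link $M_\dagger=M(J_\dagger,-3)$ with $|J_\dagger|<2$ for which
\[
\by_\dagger=M_\dagger^T\be\ \propto\ \by_* .
\]
As $|{-3}\pm J_\dagger|>1$, the map $M\mapsto M^T\be$ is a diffeomorphism from a neighbourhood of $M_\dagger$ in $\mathcal A$ onto a neighbourhood $\mathcal O$ of $\by_\dagger$ in $\mathbb R^2$.

We now fix the normalization in (\ref{eq:PQ}) by
\[
P_n(M_\dagger)=e^{n^\alpha},\qquad\alpha=9/10 .
\]
Since $R$ has rank one, $V_n(R\bx)$ is a multiple of $(\be\cdot\bx)^n$. Inserting (\ref{eq:locV}) into $v_n\cdot M^{\otimes n}u_n=\int\Phi_n(dh)V_n(M\be(h))$, we find under the hypotheses of lemma \ref{lem:local} that
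\begin{equation}\label{eq:PU}
P_n(M)=[1+O(e^{-cn})]\;e^{n^\alpha}\,\frac{U_n(M^T\be)}{U_n(\by_\dagger)},\qquad M\in\mathcal A\cup\{M(0,0)\}.
\end{equation}
On the line $J=0$ the function $P_n(0,\theta)\propto V_n(\be(\theta))$ is entire in $\theta$, and $|P_n(0,\theta)|\le e^{n|\re\theta|}P_n(0,0)$. Also $M(0,0)^T\be\le\by_\dagger/\cosh1$ componentwise, and $\log\cosh1>\frac14$. Therefore
\begin{equation}\label{eq:strip}
|P_n(0,\theta)|\le Ce^{-cn}\qquad\text{for all complex $\theta$ with }|\re\theta|\le\tfrac14 .
\end{equation}

\subsection{A staircase of eigenvalues}

We replace $M_*$ by a sequence of links of almost the same strength. For small $\tau$ put $x=1+\tau$, determine $J$ near $J_*$ from $2\cosh2J+2\cosh2x=\Lambda_*^2e^{-2\tau^6}$, and let $S(\tau)=M(J,x-A(J,x))$. By (\ref{eq:pure}), $S(0)=M_*$ and $\Lambda(S(\tau))=e^{-\tau^6}$. The cost of switching between these links is bounded below by the following lemma, which is proved in the appendix.

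\begin{lemma}\label{lem:switch}
There are $c>0$ and a smooth family of invertible matrices $B(\tau)$ such that, for all $k$ and all $\tau_1,\ldots,\tau_k$ in a fixed neighbourhood of $0$,
\[
\big\|B(\tau_1)^{-1}S(\tau_1)\cdots S(\tau_k)B(\tau_k)\big\|_2\le\exp\Big[-\sum_{i=1}^k\tau_i^6-c\sum_{i=1}^{k-1}(\tau_i-\tau_{i+1})^2\Big].
\]
\end{lemma}

Let $S_j=S(1/j)$ and $\gamma_j=j^{-6}$ for $j\ge j_0$. The maps (\ref{eq:maps}) are contractions, so any given thin cone around $\by_*$ is invariant under all $S_j^T$ once $j_0$ is large. By lemma \ref{lem:switch}, products of the $S_j^T$ increase the length $\|B(0)^T\by\|_2$ by at most a factor which tends to $1$ as $j_0\to\infty$. We may therefore fix $j_0$ so that the following hold.
\begin{itemize}
\item[(i)] All $S_j$ lie in $\cN$, and all $S_j^T$ preserve a cone $\mathcal Y'\subset\mathcal Y$ containing $\by_*$.
\item[(ii)] If $W$ is a product of the $S_j$, possibly empty, and $t\ge0$, then $e^{-t}W^T\by_\dagger$ either lies in $\mathcal O$ or is componentwise at most $e^{-c}\by_\dagger$. Here $c>0$ does not depend on $W$ or $t$.
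\end{itemize}

Fix $0<\eta\le\min\{\varepsilon/6,1/3\}$, and define weights by
\[
\pi_{j+1}=\pi_j\exp\big[-\big((j+1)^7-\tfrac12\big)(\gamma_j-\gamma_{j+1})\big],\qquad\sum_{j\ge j_0}\pi_j=\eta .
\]
This is possible because $\gamma_j-\gamma_{j+1}\sim6j^{-7}$, so that the weights decay exponentially. Put
\[
b_j(n)=\pi_je^{-n\gamma_j},\qquad I_j=\{n\in\mathbb N:\ j^7\le n<(j+1)^7\}.
\]
We have $\log[b_{i+1}(n)/b_i(n)]=(n+\frac12-(i+1)^7)(\gamma_i-\gamma_{i+1})$. It follows that for large $j$ and $n\in I_j$,
\begin{equation}\label{eq:branches}
b_j(n)\ge e^{-Cj},\qquad b_i(n)\le(1-cj^{-7})\,b_j(n)\ \ (i\ne j),\qquad\sum_{i>2j}b_i(n)\le e^{-cj}b_j(n).
\end{equation}

We call a measure \emph{admissible} if it is the sum of
\[
\mu^\circ=p^\circ+\eta\,\delta_R+\sum_{j\ge j_0}\pi_j\delta_{S_j}
\]
and a positive measure on $\cL$ of mass at most $\eta$. After normalization an admissible measure is within $\varepsilon$ of $p^\circ$ in total variation. Lemma \ref{lem:local} applies to it. All estimates below are uniform over admissible measures.

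Define an operator on functions of $\by$ by $(\cT G)(\by)=\sum_j\pi_jG(S_j^T\by)$. By (\ref{eq:locU}) and (i), for large $n$ and all $k$,
\begin{equation}\label{eq:TU}
(1-Ce^{-cn})^k\lambda(n)^kU_n\le\cT^kU_n\le\lambda(n)^kU_n\qquad\text{on }\mathcal Y'.
\end{equation}

\begin{lemma}\label{lem:stair}
For large $j$ and $n\in I_j$ we have $\lambda(n)=b_j(n)[1+O(e^{-cj^3})]$.
\end{lemma}

\begin{proof}
Since $T_n\ge\pi_jS_j^{\otimes n}$ entrywise, $\lambda(n)\ge b_j(n)$. For the upper bound write $b_i=b_i(n)$, and consider on $\ell^2$ the symmetric matrix
\[
K_{ii'}=\sqrt{b_ib_{i'}}\,\exp\big[-cn(1/i-1/i')^2\big],\qquad i,i'\ge j_0 ,
\]
with the constant $c$ of lemma \ref{lem:switch}. That lemma gives $\cT^kU_n(\by_*)\le C_n\|K\|^k$, with $C_n$ independent of $k$. By (\ref{eq:TU}), $\lambda(n)\le[1+O(e^{-cn})]\|K\|$.

If $i\neq i'$ and $\min\{i,i'\}\le2j$, the exponential factor in $K_{ii'}$ is at most $e^{-cj^3}$. These entries together have Hilbert--Schmidt norm at most $e^{-cj^3}\sum_ib_i\le Cje^{-cj^3}b_j$. Deleting them leaves two blocks. The first is diagonal, with norm $b_j$. The second has $i,i'>2j$, and its norm is at most $\sum_{i>2j}b_i\le b_j$. Hence $\|K\|\le b_j(1+Cje^{-cj^3})$.
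\end{proof}

\subsection{Perturbations which act on a single integer}\label{sec:dual}

\begin{lemma}\label{lem:dual}
There are an integer $n_0$, signed measures $\nu_n$ on $\mathcal A$ and numbers $r_{nm}\geq0$, for $n,m>n_0$, such that for every admissible measure
\[
|\nu_n(P_m)-\delta_{nm}|\le r_{nm}.
\]
The $\nu_n$ and $r_{nm}$ do not depend on the admissible measure, and they satisfy
\[
\sum_{n>n_0}\|\nu_n\|_\tv\le\frac\eta4,\qquad\sup_{n>n_0}\sum_{m>n_0}r_{nm}\le\frac12,\qquad\lim_{n\to\infty}\sum_{m>n_0}r_{nm}=0 .
\]
\end{lemma}

\begin{proof}
The dilations $(\cS_tG)(\by)=G(e^{-t}\by)$ commute with $\cT$, and $\cS_tU_m=e^{-tm}U_m$. For large $n\in I_j$ put $\epsilon_n=\alpha n^{\alpha-1}$ and
\begin{equation}\label{eq:filter}
\mathcal F_n=\cS_{\epsilon_n}\prod_{l\in I_j\setminus\{n\}}\big(e^{l/n}\cS_{1/n}-1\big)\prod_{\substack{j/2\le i\le2j\\ i\ne j}}\big(\cT-\pi_i\cS_{\gamma_i}\big)^{j^4}.
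\end{equation}
If $U_m$ were an exact eigenfunction of $\cT$ with eigenvalue $z$, then $\mathcal F_n$ would multiply it by
\[
F_n(z,m)=e^{-\epsilon_nm}\prod_{l\in I_j\setminus\{n\}}\big(e^{(l-m)/n}-1\big)\prod_{\substack{j/2\le i\le2j\\ i\ne j}}\big(z-b_i(m)\big)^{j^4}.
\]
The first product removes the other integers of the block $I_j$, the second suppresses the nearby blocks, and the prefactor will deal with distant $m$.

Write $E_n$ for any bound of the form $\exp(Cn^{6/7}\log n)$. There are at most $Cj^6$ factors in the first product and at most $2j^5$ in the second. Expanding (\ref{eq:filter}) therefore gives a finite sum
\[
\mathcal F_n=\sum_{k,t}c_{k,t}\,\cS_t\cT^k,\qquad k\le2j^5,\quad t\ge\epsilon_n,\quad\sum_{k,t}|c_{k,t}|\le E_n .
\]
Let $f_n=F_n(b_j(n),n)$. Each factor of its first product has modulus at least $c/n$. By (\ref{eq:branches}) each factor of its second product is at least $e^{-Cj}$. Hence
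\begin{equation}\label{eq:fn}
|f_n|\ge e^{-\epsilon_nn}/E_n .
\end{equation}

The functional $G\mapsto(\mathcal F_nG)(\by_\dagger)$ is a signed measure of total variation at most $E_n$, carried by the vectors described in (ii). We discard its atoms outside $\mathcal O$, transport the rest to $\mathcal A$ by the local inverse of $M\mapsto M^T\be$, and multiply by $e^{-n^\alpha}/f_n$. This defines $\nu_n$. By (\ref{eq:fn}),
\[
\|\nu_n\|_\tv\le E_ne^{-(1-\alpha)n^\alpha},
\]
which is summable because $\alpha>6/7$.

We claim that for all sufficiently large $n$ and $m$,
\begin{equation}\label{eq:pair}
\nu_n(P_m)=\frac{e^{m^\alpha-n^\alpha}}{f_n}\Big[F_n(\lambda(m),m)+O\big(E_ne^{-\epsilon_nm-cm}\big)\Big].
\end{equation}
Note that $\lambda(m)\le1$ by lemma \ref{lem:stair}, so that $\sum|c_{k,t}|e^{-tm}\lambda(m)^k\le E_ne^{-\epsilon_nm}$. There are three sources of error.
\begin{itemize}
\item Replacing $P_m$ by $U_m$ through (\ref{eq:PU}) gives a relative error $O(e^{-cm})$ at each atom. We sum it using the upper bound in (\ref{eq:TU}).
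\item By (ii), the discarded atoms satisfy $U_m(\by)/U_m(\by_\dagger)\le e^{-cm}\le e^{-\epsilon_nm-cm/2}$. Their total variation is at most $E_n$.
\item By (\ref{eq:TU}), replacing $\cT^k$ by $\lambda(m)^k$ gives a relative error $O(ke^{-cm})$.
\end{itemize}
Each is covered by the error term, which proves (\ref{eq:pair}).

By concavity, $\Delta_{nm}=n^\alpha+\epsilon_n(m-n)-m^\alpha$ is non-negative, and (\ref{eq:fn}) and (\ref{eq:pair}) give $|\nu_n(P_m)|\le E_ne^{-\Delta_{nm}}$. We distinguish three cases.

If $m\notin[n/2,2n]$, strict concavity gives $\Delta_{nm}\ge c(n^\alpha+mn^{\alpha-1})$. The sum of the bounds over these $m$ is at most $E_ne^{-cn^\alpha}$.

If $m\in[n/2,2n]$ and $m\ne n$, then $m\in I_i$ for some $j/2\le i\le2j$. For $i=j$ we have $F_n(\lambda(m),m)=0$. For $i\ne j$, lemma \ref{lem:stair} shows that $F_n(\lambda(m),m)$ contains a factor of modulus
\[
|\lambda(m)-b_i(m)|^{j^4}\le e^{-cj^7}.
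\]
Either way $|\nu_n(P_m)|\le E_ne^{-cn}$.

If $m=n$, lemma \ref{lem:stair} and (\ref{eq:branches}) give $F_n(\lambda(n),n)/f_n=[1+O(j^7e^{-cj^3})]^{2j^5}$. So $\nu_n(P_n)=1+O(e^{-cj^3})$.

The resulting bounds $r_{nm}$ have row sums tending to zero. It remains only to take $n_0$ large.
\end{proof}

\subsection{Moving the free energy}\label{sec:move}

We can now prove the first assertion of theorem \ref{thm:no}. Put $\theta_i=1/(i+4)$ for $i\ge1$. For a sequence $\xi=((\xi_n)_{n>n_0},(\xi'_i)_{i\ge1})$ with entries in $[-1,1]$, define the admissible measure
\[
\mu_\xi=\mu^\circ+\sum_{n>n_0}\big(|\nu_n|+\xi_n\nu_n\big)+\frac\eta4\sum_{i\ge1}2^{-i}(1+\xi'_i)\,\delta_{(0,\theta_i)} .
\]
We give the cube of such $\xi$ the product topology, in which it is compact. Then $\mu_\xi$ is continuous in total variation. The functions $Q$ and $P_m$, for each $m$, depend continuously on $\xi$ in the uniform norm on $\cL$.

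\emph{The large integers.} By lemma \ref{lem:dual} the matrix $\mathsf B=(\nu_n(P_m))_{n,m>n_0}$ is invertible on $\ell^\infty$ by a Neumann series, and the absolute row sums of its inverse are at most $2$. It is norm continuous in $\xi$. Indeed, each row is continuous in $\ell^1$ by dominated convergence, and the distant rows are uniformly close to those of the identity. For a continuous function $G$ on $\cL$ put
\begin{equation}\label{eq:hat}
\widehat G(\theta)=G(0,\theta)-\sum_{m,n>n_0}P_m(0,\theta)\,(\mathsf B^{-1})_{mn}\,\nu_n(G).
\end{equation}
By (\ref{eq:strip}) the double series converges absolutely, is continuous in $\xi$, and is holomorphic in the strip $|\re\theta|<\frac14$. By construction $\widehat P_m=0$ for $m>n_0$. The remaining functions $\widehat P_0,\ldots,\widehat P_{n_0}$ are holomorphic in the whole strip.

\emph{The free energy.} The function $\widehat Q$ has no holomorphic extension to the whole strip. To see this, note that
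\[
\partial_\theta Q(0,\theta)=\int\!\Psi(dh)\tanh(\theta+h)
\]
is holomorphic for $|\im\theta|<\pi/2$. At $\theta=it$ with $0<t<\pi/2$, the integrand has non-negative imaginary part. The measure $\Psi$ has an atom at $h=0$, because $R$ has no bond. This atom contributes a multiple of $\tan t$, which diverges as $t\to\pi/2$. Since $\theta_i\to0$, the identity theorem now shows, for every $\xi$, that
\begin{equation}\label{eq:indep}
\big(\widehat Q(\theta_i)\big)_{i\ge1}\ \notin\ \operatorname{span}\Big\{\big(\widehat P_m(\theta_i)\big)_{i\ge1}:\ 0\le m\le n_0\Big\}.
\end{equation}

\emph{The small integers.} Among all $\xi$ with $\|\xi\|_\infty<1$, choose $\xi^0$ for which the dimension $d$ of the span in (\ref{eq:indep}) is largest. Select $d$ of the $\widehat P_m$ which form a basis at $\xi^0$. By (\ref{eq:indep}) there are $d+1$ points $\theta_i$ at which these functions and $\widehat Q$ form an invertible matrix. The matrix stays invertible on a small closed cube $\|\xi-\xi^0\|_\infty\le\rho<1-\|\xi^0\|_\infty$. On this cube the selected functions remain independent, so by the maximality of $d$ they remain a basis.

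Hence there is a signed measure $\chi_\xi$ on the $d+1$ points, continuous in $\xi$, such that
\[
\chi_\xi(\widehat P_m)=0\quad(0\le m\le n_0),\qquad\chi_\xi(\widehat Q)=-\mu_{\xi^0}(1).
\]
By (\ref{eq:hat}), the functional $G\mapsto\chi_\xi(\widehat G)$ is the signed measure
\[
X_\xi=\chi_\xi+\sum_{n>n_0}t_n(\xi)\nu_n,\qquad t_n(\xi)=-\sum_{m>n_0}\chi_\xi(P_m)(\mathsf B^{-1})_{mn},
\]
where we regard $\chi_\xi$ as a measure on the line $J=0$. The coefficients $t_n$ are continuous and uniformly bounded, and
\begin{equation}\label{eq:X}
X_\xi(P_m)=0\quad\text{for all }m\ge0,\qquad X_\xi(Q)=-\mu_{\xi^0}(1).
\end{equation}

\emph{Integration.} Matching coefficients in the equation $\dot\mu_\xi=X_\xi$ gives a countable system $\dot\xi=Y(\xi)$. Its components are continuous and uniformly bounded on the small cube. Peano's argument provides a solution on an interval $[0,t_0]$ with $\xi(0)=\xi^0$: the Euler polygons stay in the cube and are uniformly Lipschitz, and a diagonal subsequence converges coordinatewise to a solution.

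Since $\sum\|\nu_n\|_\tv<\infty$, the path $\mu_{\xi(t)}$ is $C^1$ in total variation, with derivative $X_{\xi(t)}$. By (\ref{eq:X}) with $m=0$ its mass is constant. By (\ref{eq:response}) and (\ref{eq:X}), every $\lambda(n)$ is constant and $d\bar f/dt=1$. The normalized measures are the required laws $p_t$. \qed

\subsection{Non-integer replica dimension}

For the second assertion of theorem \ref{thm:no}, fix a non-integer $s>0$. Let $\Phi_s$ and $\Psi_s$ be the positive eigenmeasures, with eigenvalue $\lambda(s)$, of the operators in (\ref{eq:eig}) acting on functions homogeneous of degree $s$. After normalization they are unique, and hence continuous in $\mu$ (see section \ref{sec:det}). Pairing the $\Psi_s$ of one measure with the $\Phi_s$ of a nearby one gives $\frac{d}{dt}\log\lambda(s)=\dot\mu(Q_s)$, where
\[
Q_s(M)=\frac{\int\Psi_s(dh')\Phi_s(dh)\,[\be(h')\cdot M\be(h)]^s}{\lambda(s)\int\Psi_s(dh')\Phi_s(dh)\,[\be(h')\cdot\be(h)]^s}.
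\]
Section \ref{sec:move} applies with $-\mu(1)Q_s$ in place of $Q$, once we know that $Q_s(0,\theta)$ is singular at $i\pi/2$.

With $\zeta=e^{2\theta}$, the function $e^{s\theta}Q_s(0,\theta)$ is a multiple of $\int\Psi_s(dh)e^{sh}(\zeta+e^{-2h})^s$. After $\lceil s\rceil$ derivatives in $\zeta$ the exponent lies in $(-1,0)$, so the power has negative imaginary part at $\zeta=e^{2it}$, $0<t<\pi/2$. As before, $\Psi_s$ has an atom at $0$. Its contribution to the imaginary part diverges as $t\to\pi/2$. \qed

\section{Uniqueness of the continuation for models with a gap}\label{sec:unique}

\subsection{Integral operators and their determinants}\label{sec:det}

We now consider a general bounded model. Let $\be=(1,\ldots,1)$, let $\Sigma=\{\bx\ge0:\be\cdot\bx=1\}$, and write $|W|$ for the sum of the entries of $W$. If $W$ is a product of matrices from the support, all its entries are comparable. Hence $\Lambda(W)\asymp|W|\asymp\tr W$ and $|WW'|\asymp|W||W'|$, where $\asymp$ denotes equality up to bounded factors. For fixed real $s$ and a random product of $k$ factors it follows that
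\begin{equation}\label{eq:moment}
\overline{|W|^s}\asymp\lambda(s)^k .
\end{equation}

For complex $s$ define
\[
(L_sG)(\bx)=\int\!d\mu(M)\,(\be\cdot M\bx)^s\,G\Big(\frac{M\bx}{\be\cdot M\bx}\Big).
\]
This acts on bounded holomorphic functions on a small complex neighbourhood of $\Sigma$ in the hyperplane $\be\cdot\bx=1$, chosen so that the projective maps send it into a compact subset of itself. For the Ising chain, $L_s$ is up to normalization the adjoint of the $\rho=0$ kernel of \cite{NC}. We shall use three standard facts.
\begin{itemize}
\item[(a)] The eigenvalues $\omega_i(s)$ of $L_s$ are absolutely summable, and $F(z,s)=\prod_i(1-z\omega_i(s))$ is entire in $(z,s)$. Moreover
\begin{equation}\label{eq:trace}
a_k(s)=\sum_i\omega_i(s)^k=\overline{\Lambda(W)^s/D(W)},\qquad D(W)=\prod_{i=2}^q\Big(1-\frac{\Lambda_i(W)}{\Lambda(W)}\Big),
\end{equation}
where $W$ is a random product of $k$ factors and the $\Lambda_i(W)$ are its subleading eigenvalues. The numbers $D(W)$ lie between two positive constants. This is Ruelle's trace formula \cite{Ruelle76,BJ}, applied to positive matrices in \cite{Pollicott}. For a general compactly supported $\mu$ it is obtained by integrating the formula for a single weighted composition operator.
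\item[(b)] For real $s$, the number $\lambda(s)$ is an algebraically simple eigenvalue of $L_s$, larger in modulus than all others, and its positive eigenmeasure is unique up to normalization. In particular $\lambda$ is real analytic. This is the Ruelle--Perron--Frobenius theorem \cite{Ruelle78,LMMS}.
\item[(c)] The eigenvalues of a nuclear operator $L$ on a complex Banach space, counted with algebraic multiplicity, satisfy $\sum_i|\omega_i|^2\le\|L\|_{\rm nuc}^2$ \cite{Grothendieck,Pietsch}.
\end{itemize}

\subsection{Growth of the determinant}

A Carlson-type argument requires $F$ to grow slowly in $s$. We show that it does so when $|z|$ goes only slightly beyond the leading zero. The use of complex neighbourhoods of width $1/|s|$ comes from \cite{GLZ}. A related improvement of resonance counts near the leading resonance, for hyperbolic surfaces, is in \cite{Naud}.

\begin{lemma}\label{lem:det}
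Suppose that $\Lambda(W)\le1$ for all products from the support, so that $\lambda(s)$ is non-increasing, and that $\lambda_\infty=\lim_{s\to\infty}\lambda(s)>0$. Then there are $r>1/\lambda_\infty$ and $\sigma_0\ge2$ such that
\[
\log|F(z,s)|\le C|s|^{1/4}\qquad\text{for }|z|\le r,\ \re s\ge\sigma_0 .
\]
\end{lemma}

\begin{proof}
The products are bounded. So $\|\bx\|_*=\sup_W\be\cdot W\bx$, where the empty product is included, is Lipschitz on $\Sigma$ and lies there between $1$ and $C$. It satisfies $\|W\bx\|_*\le\|\bx\|_*$.

Let $\sigma=\re s\ge\sigma_0\geq2$ and $h=c/|s|$, with $c$ small. Consider the Banach space of bounded holomorphic functions on the complex $h$-neighbourhood of $\Sigma$, with norm
\[
\|G\|=\sup_{\bx}|G(\bx)|\,\|\hat\bx\|_*^{-\sigma},
\]
where $\hat\bx$ is the point of $\Sigma$ nearest to $\bx$.

Let $W$ be a product of $N=\lceil K\log|s|\rceil$ factors. By Birkhoff's contraction theorem its normalized columns lie within $Ce^{-cN}$ of a point $\bx_W\in\Sigma$. For $\bx$ in the $h$-neighbourhood we have $\be\cdot W\bx=(\be\cdot W\hat\bx)[1+O(h)]$, so $|(\be\cdot W\bx)^s|\le C(\be\cdot W\hat\bx)^\sigma$. The point $W\bx/(\be\cdot W\bx)$ is an affine combination of the normalized columns with bounded coefficients. It is therefore within $h/4q$ of $\bx_W$ if $K$ is large. The constant $K$ depends only on the support, and not on $\sigma_0$.

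Expand $G$ in its Taylor series at $\bx_W$, on the polydisc of radius $h/q$. On this polydisc $|G|\le C\|G\|\,\|\bx_W\|_*^\sigma$. The expansion writes the contribution of $W$ to $L_s^N$ as a series of rank one operators, whose norms decay geometrically by Cauchy's estimates. Since $(\be\cdot W\hat\bx)\|\bx_W\|_*=\|W\hat\bx\|_*[1+O(h)]$, the nuclear norm of this contribution is at most
\[
C\sup_{\bx\in\Sigma}\Big(\frac{\|W\bx\|_*}{\|\bx\|_*}\Big)^{\sigma}\le C\sup_{\bx\in\Sigma}\Big(\frac{\|W\bx\|_*}{\|\bx\|_*}\Big)^{\sigma_0}\le C(\sigma_0)\,|W|^{\sigma_0}.
\]
Averaging and using (\ref{eq:moment}) gives $\|L_s^N\|_{\rm nuc}\le C(\sigma_0)\lambda(\sigma_0)^N$. Restriction embeds the generalized eigenspaces of $L_s$ into the present space. So (c) and (\ref{eq:trace}) give
\[
\sum_i|\omega_i(s)|^{2N}\le C(\sigma_0)\lambda(\sigma_0)^{2N},\qquad|a_k(s)|\le a_k(\sigma_0)\le C(\sigma_0)\lambda(\sigma_0)^k .
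\]

The Weierstrass factor $(1-u)\exp(\sum_{k<2N}u^k/k)$ has modulus at most $\exp(2N|u|^{2N})$ for every complex $u$. Hence, for $|z|\le r=e^{\epsilon}/\lambda(\sigma_0)$,
\[
\log|F(z,s)|\le\sum_{k<2N}\frac{|z|^k|a_k(s)|}{k}+2N\sum_i|z\omega_i(s)|^{2N}\le C(\sigma_0)\,Ne^{2N\epsilon}.
\]
Choose $\epsilon=1/(10K)$, which makes this $O(|s|^{1/4})$. Then choose $\sigma_0$ so large that $r>1/\lambda_\infty$.
\end{proof}

\subsection{Proof of theorem \ref{thm:yes}}

Divide the matrices of both models by the number $\Lambda_*$ of (\ref{eq:gap}). For $\mu$ all products then have $\Lambda(W)\le1$. Some product of $k$ factors has $\Lambda(W)=1$ and positive probability $\pi$. Its powers show that $\lambda_\infty\ge\pi^{1/k}>0$.

Products from the support of $\tilde\mu$ also satisfy $\Lambda(W)\le1$. Suppose that one of them, with $k$ factors, had $(1-\epsilon)\Lambda(W)>1$ for some $\epsilon>0$. A random product of $k$ factors dominates $(1-\epsilon)W$ entrywise with positive probability. This would force $\tilde\lambda(n)\to\infty$, whereas $\tilde\lambda(n)=\lambda(n)\le1$ for infinitely many $n$. It follows that $\tilde\lambda$ is non-increasing with limit $\lambda_\infty$. So lemma \ref{lem:det} applies to both determinants $F$ and $\tilde F$, with common $r$ and $\sigma_0$.

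We first show that $F(\cdot,s)$ has a limit for large $s$. By (\ref{eq:gap}) and (\ref{eq:trace}) there are bounded numbers $a_k^\infty$ with $|a_k(s)-a_k^\infty|\le Ce^{-c\re s}$, uniformly in $k$. Put $F_\infty(z)=\exp(-\sum_ka_k^\infty z^k/k)$. Then $F(z,s)-F_\infty(z)=O(e^{-c\re s})$ for $|z|\le\frac12$. Together with lemma \ref{lem:det}, this shows that the Taylor coefficients in $z$ satisfy
\begin{equation}\label{eq:coef}
|d_k(s)-d_k^\infty|\le C2^ke^{-c\re s},\qquad|d_k(s)|\le r^{-k}e^{C|s|^{1/4}} .
\end{equation}
Taking $s$ to be a large real multiple of $k$ gives $|d_k^\infty|\le Cr^{-k}e^{Ck^{1/4}}$. Thus $F_\infty$ is holomorphic for $|z|<r$.

Choose $r_1\in(1/\lambda_\infty,r)$ such that $F_\infty$ has no zero on $|z|=r_1$, and consider the connected region
\[
\Omega=\{s:\ \re s>|s|^{1/2},\ |s|>s_1\}.
\]
We use the first bound in (\ref{eq:coef}) for $k\le|s|^{1/3}$ and the second for larger $k$. This gives $F(\cdot,s)\to F_\infty$ uniformly on $|z|\le r_1$ as $s\to\infty$ in $\Omega$. By Rouch\'e's theorem, for $s_1$ large, the number of zeros of $F(\cdot,s)$ in $|z|<r_1$ is the same for all $s\in\Omega$. These zeros are therefore the roots of a monic polynomial whose coefficients are holomorphic in $\Omega$. For real $s$, one of them is the simple zero $1/\lambda(s)$.

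Let $z_1(s),\ldots,z_m(s)$ be the branches obtained by continuing $1/\lambda(s)$ within $\Omega$, avoiding the discrete set of branch points. The product
\[
H(s)=\prod_{i=1}^m\tilde F(z_i(s),s)
\]
is single valued and locally bounded, so it is holomorphic in $\Omega$. By lemma \ref{lem:det}, $\log|H(s)|\le C|s|^{1/4}$. It vanishes at every large integer $n$ with $\tilde\lambda(n)=\lambda(n)$.

For $\zeta_0$ large, the map $\zeta\mapsto\zeta+\zeta^{3/4}$ sends the half-plane $\re\zeta>\zeta_0$ into $\Omega$, because $\re\zeta^{3/4}\ge\cos(3\pi/8)|\zeta|^{3/4}$. For the same reason
\[
H(\zeta+\zeta^{3/4})\,e^{-\zeta^{3/4}}
\]
is bounded in this half-plane. It has real zeros $\zeta_n\sim n$ with $\sum1/\zeta_n=\infty$, which violates the Blaschke condition. Hence $H\equiv0$.

Locally, then, one factor of $H$ vanishes identically, and by continuation they all do. So $\tilde F(1/\lambda(s),s)=0$ for all large real $s$. Take a large integer $n$ with $\tilde\lambda(n)=\lambda(n)$. By (b), for real $s$ near $n$ the only zero of $\tilde F(\cdot,s)$ near $1/\lambda(n)$ is $1/\tilde\lambda(s)$. Thus $\tilde\lambda=\lambda$ near $n$, and by analyticity on the whole real line. \qed

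\section{Applications: random field and spin glass strips}\label{sec:strips}

We now prove corollary \ref{cor:strip}. A layer transfer matrix $M$ contains the bonds and fields of one copy of $G$, and the bonds leading to the next copy. Let $\theta_{\max}=\max|\theta|$. After a global spin flip we may assume that $\theta_{\max}$ is a possible value of $\theta$. The support then contains the matrix $M_*$ of the uniform ferromagnet with couplings $J_{\max}$ and $\theta_{\max}$. Put $\Lambda_*=\Lambda(M_*)$.

We pass to the basis of characters $\prod_{v\in S}\sigma_v$, $S\subset G$. In this basis each entry of $M$ is a polynomial, with non-negative coefficients, in the hyperbolic sines and cosines of the couplings. Hence the moduli of the entries of $M$ are bounded by the entries of $M_*$. If $\theta_{\max}>0$, all entries of $M_*$ are positive. If $\theta_{\max}=0$, we restrict to the invariant subspace with $|S|$ even, which contains the Perron vector of every product. There all entries of $M_*$ are positive because $G$ is connected.

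Call a pair $(M,M')$ \emph{perfect} if $MM'$ and $M_*^2$ have the same $(\emptyset,\emptyset)$ entry. This entry is proportional to the partition function of the two layers. By the high temperature expansion, a pair can be perfect only if all its couplings have maximal modulus and all terms of the expansion are positive. This means that a gauge transformation turns the two layers into the uniform ferromagnet.

Consider a product $W=M_1\cdots M_k$. We may take $k\ge2$, replacing $W$ by $W^2$ if $k=1$. Suppose first that all cyclically consecutive pairs are perfect. If $\theta_{\max}>0$, the gauge on each layer is given by the signs of the fields. If $\theta_{\max}=0$, it is unique up to an overall sign. In both cases the gauges can be joined along the periodically repeated strip, and $\Lambda(W)=\Lambda_*^k$.

Otherwise some pair $(M,M')$ is not perfect. Let $B$ be the matrix of the moduli of the entries of $MM'$. Then $B\le M_*^2$ entrywise and $B\ne M_*^2$. By cyclic invariance and monotonicity of the spectral radius,
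\[
\Lambda(W)/\Lambda_*^k\le\Lambda(BM_*^{k-2})/\Lambda_*^k .
\]
The right-hand side is less than $1$ for every $k\ge2$, by the Perron--Frobenius theorem. As $k\to\infty$ it tends to $\by_*\cdot B\bx_*/\Lambda_*^2<1$, where $\bx_*,\by_*$ are the Perron vectors of $M_*$ with $\by_*\cdot\bx_*=1$. Only finitely many matrices $B$ occur, so (\ref{eq:gap}) holds. \qed

The corollary covers the chain with fields $\pm\tilde\theta$ simulated in \cite{NC}. It also covers bond diluted ferromagnets, and the $\pm J$ spin glass in zero, uniform or finitely valued random fields, on strips of any width and at any positive temperature.

\section{Discussion}

We have asked whether the largest eigenvalues of the replicated transfer matrices determine the quenched free energy of a one-dimensional system. For Ising chains with general bounded disorder they do not. The failure involves no rapid growth of moments and no transition at real $n$, and the leading eigenvectors are replica symmetric for every $n$. The information is lost on passing to the largest eigenvalue: the full spectra of the $T_n$ give all moments of the bounded variable $Z_N$, and hence its law. By the second part of theorem \ref{thm:no}, the same ambiguity affects calculations at a fixed non-integer $n>0$.

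The two theorems differ in the structure of the disorder configurations which dominate at large $n$. In the counterexample these run through infinitely many links of almost equal strength. When there is a gap, $\lambda$ continues as a finitely valued function to a region almost as large as a half-plane, and this is enough for uniqueness. Theorem \ref{thm:yes} is only a uniqueness statement. It gives no stability estimate for numerical extrapolation from the integers.

We have not decided the cases in between. These include finitely valued disorder without a gap, and independent bonds and fields with bounded continuous distributions.

\appendix
\section{The cost of switching links}

Here we prove lemma \ref{lem:switch}. Let $x(\tau)=1+\tau$ and $y(\tau)$ be the fields of the right and left Perron vectors of $S(\tau)$. At $\tau=0$ we have $J'=-\sinh2x/\sinh2J$. Differentiating $\tanh y=\tanh J\tanh x$ there gives
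\[
\frac{y'}{\sinh2y}=\frac1{\sinh2x}-\frac{\sinh2x}{\sinh^22J}>0,
\]
because $J_*>1=x(0)$. So $x'(0)y'(0)>0$.

The determinant of $S(\tau)$ is positive. We may thus write
\[
e^{\tau^6}S(\tau)=B(\tau)D(\tau)^2B(\tau)^{-1},\qquad D(\tau)=\operatorname{diag}(1,d(\tau)),\quad0<d(\tau)<1,
\]
with $B$ and $d$ smooth. Put $\Gamma=B^{-1}B'$. Rescaling the first column of $B$ by a function of $\tau$, we arrange that $\Gamma_{11}\equiv0$. Let $\bx(\tau)$ be that column, and let $\by(\tau)$ be the first row of $B^{-1}$. Then
\[
-\Gamma_{12}\Gamma_{21}=\by'\cdot(1-\bx\by^T)\bx'=\partial_\tau\partial_{\tau'}\log\big[\by(\tau)\cdot\bx(\tau')\big]\Big|_{\tau'=\tau}=\frac{x'y'}{\cosh^2(x+y)},
\]
which is positive at $\tau=0$. Rescaling the second column by a constant, we obtain $\Gamma_{21}(0)=-\Gamma_{12}(0)=a\ne0$.

Consider the function
\[
\phi(\tau,\tau')=\log\big\|D(\tau)B(\tau)^{-1}B(\tau')D(\tau')\big\|_2 .
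\]
It is smooth near $(0,0)$, since the largest singular value is simple there. It vanishes on the diagonal, and so does $\partial_{\tau'}\phi$, which equals $\Gamma_{11}$ there. With $d=d(0)$, the matrix inside the norm at $(0,\tau)$ is
\[
\begin{pmatrix}1-\frac12a^2\tau^2+O(\tau^3)&-da\tau+O(\tau^2)\\[1mm] da\tau+O(\tau^2)&d^2+O(\tau)\end{pmatrix}.
\]
By second order perturbation theory, its squared norm is
\[
1-a^2\tau^2+d^2a^2\tau^2+\frac{d^2(1-d^2)^2}{1-d^4}\,a^2\tau^2+O(\tau^3)=1-\frac{1-d^2}{1+d^2}\,a^2\tau^2+O(\tau^3).
\]
Thus $\partial_{\tau'}^2\phi<0$ near $(0,0)$, and Taylor's formula gives $\phi(\tau,\tau')\le-c(\tau-\tau')^2$ there. Finally,
\[
B(\tau_1)^{-1}S(\tau_1)\cdots S(\tau_k)B(\tau_k)=e^{-\sum_i\tau_i^6}\,D(\tau_1)\prod_{i=1}^{k-1}\big[D(\tau_i)B(\tau_i)^{-1}B(\tau_{i+1})D(\tau_{i+1})\big]\,D(\tau_k).
\]
Taking norms, with $\|D(\tau)\|_2=1$, proves the lemma. \qed

\begin{thebibliography}{99}
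\bibitem{vHP} van Hemmen J L and Palmer R G 1979 The replica method and a solvable spin glass model, \emph{J. Phys. A} \textbf{12} 563
\bibitem{Tanaka} Tanaka T 2007 Moment problem in replica method, \emph{Interdiscip. Inf. Sci.} \textbf{13} 17
\bibitem{Derrida} Derrida B 1981 Random-energy model: an exactly solvable model of disordered systems, \emph{Phys. Rev. B} \textbf{24} 2613
\bibitem{OK} Ogure K and Kabashima Y 2009 On analyticity with respect to the replica number in random energy models I, arXiv:0812.4654
\bibitem{WM} Weigt M and Monasson R 1996 Replica structure of one-dimensional disordered Ising models, \emph{Europhys. Lett.} \textbf{36} 209
\bibitem{Weigt} Weigt M 1997 A replica approach to products of random matrices, arXiv:cond-mat/9709009
\bibitem{NC} Nikoletopoulos T and Coolen A C C 2004 Diagonalization of replicated transfer matrices for disordered Ising spin systems, arXiv:cond-mat/0405269
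\bibitem{LMR} Lucibello C, Morone F and Rizzo T 2014 One-dimensional disordered Ising models by replica and cavity methods, arXiv:1401.5052
\bibitem{CLPY} Charbonneau P, Li Y, Pfister H D and Yaida S 2017 Cycle-expansion method for the Lyapunov exponent, susceptibility, and higher moments, arXiv:1707.00708
\bibitem{KQ} Kucherenko T and Quas A 2021 Flexibility of the pressure function, arXiv:2108.00451
\bibitem{CE} Clarkson J A and Erd\H{o}s P 1943 Approximation by polynomials, \emph{Duke Math. J.} \textbf{10} 5
\bibitem{Barabanov} Barabanov N E 1988 Lyapunov indicator of discrete inclusions I, \emph{Autom. Remote Control} \textbf{49} 152
\bibitem{Ruelle76} Ruelle D 1976 Zeta-functions for expanding maps and Anosov flows, \emph{Invent. Math.} \textbf{34} 231
\bibitem{BJ} Bandtlow O F and Jenkinson O 2008 On the Ruelle eigenvalue sequence, arXiv:0802.1468
\bibitem{Pollicott} Pollicott M 2010 Maximal Lyapunov exponents for random matrix products, \emph{Invent. Math.} \textbf{181} 209
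\bibitem{Ruelle78} Ruelle D 1978 \emph{Thermodynamic Formalism} (Reading, MA: Addison-Wesley)
\bibitem{LMMS} Lopes A O, Mengue J K, Mohr J and Souza R R 2015 Entropy and variational principle for one-dimensional lattice systems with a general a priori probability: positive and zero temperature, \emph{Ergod. Theory Dyn. Syst.} \textbf{35} 1925
\bibitem{Grothendieck} Grothendieck A 1955 Produits tensoriels topologiques et espaces nucl\'eaires, \emph{Mem. Amer. Math. Soc.} \textbf{16}
\bibitem{Pietsch} Pietsch A 1987 \emph{Eigenvalues and $s$-Numbers} (Cambridge: Cambridge University Press)
\bibitem{GLZ} Guillop\'e L, Lin K K and Zworski M 2004 The Selberg zeta function for convex co-compact Schottky groups, \emph{Commun. Math. Phys.} \textbf{245} 149
\bibitem{Naud} Naud F 2014 Density and location of resonances for convex co-compact hyperbolic surfaces, \emph{Invent. Math.} \textbf{195} 723
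\end{thebibliography}

\end{document}
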